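# Uniform convergence of regularization networks with indefinite kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least squares regression with $\ell_2$ coefficient regularization can be run with any continuous kernel, symmetric or not. Wu proved that it converges uniformly at the rate $m^{-(2r-1)/(4r+6)}$, where $m$ is the sample size and $r$ the regularity of the target, under a trace condition on the singular functions of the kernel. We improve this rate to $m^{-(2r-1)/(4r)}$ at each point, for noise of bounded conditional variance. For Hölder kernels and sub-Gaussian noise we obtain the uniform rate $(\log m/m)^{(2r-1)/(4r)}$. We also remove the trace condition. If the left and right singular functions have growth exponents $a,b\in(0,2]$, the exponent of convergence is $(2r-a)/(2\max\{2r,b\})$. It is minimax optimal when $2r\ge b$, and no choice of the regularization parameter improves it when $2r<b$. The results give minimax uniform rates for fractional power polynomial kernels, which violate the trace condition.

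**Keywords:** Indefinite kernel; Coefficient regularization; Uniform convergence; Pointwise convergence; Singular value decomposition; Minimax rates

## 1. Introduction

A kernel method predicts by comparing a new input with the observed ones through a similarity function. Classical theory takes this function to be positive semi-definite, so that a reproducing kernel Hilbert space is available. Many useful similarities lack this property. The fractional power polynomials used in face recognition [8] are one example. Coefficient regularization accepts such kernels as they are and still requires only the solution of a linear system.

Sun and Wu [15] proved that this method is consistent with general continuous kernels. Wu [19] then used the singular value decomposition of the kernel to obtain faster rates, including a rate of uniform convergence. Under Wu's condition on the kernel, Guo and Shi [6] reached minimax rates for the mean square error. Their approach was extended to distributed learning [13] and to distribution regression [9].

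Pointwise and uniform errors are well understood for ridge regression with positive semi-definite kernels [18,20,21], and uniform bounds for networks with random weights appear in [2]. For indefinite kernel networks, as far as we know, the only available route to uniform convergence is through a Hilbert space norm. This route loses a power of the sample size, and for some kernels it is not available at all.

Let $X$ be a compact metric space and $\rho$ a Borel probability measure on $X\times\mathbb R$ with $\mathbb Ey^2<\infty$. Write $\rho_X$ for its marginal and $f_\rho(x)=\mathbb E(y|x)$. Given an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ and a continuous kernel $K$, the network is

$$
f_{\mathbf z}=f_{\mathbf z,\lambda}=\sum_{j=1}^m\alpha_{\mathbf z,j}K(\cdot,x_j),\qquad
\alpha_{\mathbf z}=\arg\min_{\alpha\in\mathbb R^m}\Big\{\frac1m\sum_{i}\Big(y_i-\sum_j\alpha_jK(x_i,x_j)\Big)^2+\lambda m\sum_j\alpha_j^2\Big\}. \tag{1.1}
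$$

Let $K(x,t)=\sum_\ell\sigma_\ell\phi_\ell(x)\psi_\ell(t)$ be the singular value decomposition in $L^2_{\rho_X}$. Wu assumes that $\sum\sigma_\ell\phi_\ell^2$ and $\sum\sigma_\ell\psi_\ell^2$ are bounded (Assumption 1 below), and that $f_\rho=\sum\sigma_\ell^rg_\ell\phi_\ell$ with $\sum g_\ell^2<\infty$ (Assumption 2). Let $\mathcal H_0$ be the space with reproducing kernel $\sum\sigma_\ell\phi_\ell(x)\phi_\ell(t)$. The main results [19, Theorems 5.4 and 5.6] give

$$
\mathbb E\|f_{\mathbf z}-f_\rho\|_{\mathcal H_0}=O\big(m^{-\frac{2r-1}{4r+6}}\big)\quad(\tfrac12\le r\le\tfrac52),\qquad
\mathbb E\|f_{\mathbf z}-f_\rho\|_{L^2_{\rho_X}}=O\big(m^{-\frac r{2r+3}}\big)\quad(\tfrac12<r\le2),
$$

and the first bound carries over to $C(X)$. Three questions remain. How fast does the network actually converge, pointwise and uniformly? Is Assumption 1 needed? Does the asymmetry of the kernel affect the rate?

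We answer them in terms of two exponents $a,b\in(0,2]$, which measure the growth of the $\phi_\ell$ and the $\psi_\ell$. Every continuous kernel admits $a=b=2$, and Assumption 1 gives $a=b=1$. Our main result, Theorem 5.2, shows that for $a/2<r<2+a/2$,

$$
\mathbb E\|f_{\mathbf z}-f_\rho\|_\infty=O\Big(\Big(\frac{\log m}m\Big)^{\frac{2r-a}{2\max\{2r,b\}}}\Big). \tag{1.2}
$$

Here the noise is sub-Gaussian and the kernel satisfies a covering condition, which holds for all Hölder kernels on compact subsets of Euclidean space. At a single point, bounded conditional variance suffices, and the logarithm disappears when $2r>b$. We prove that the exponent in (1.2) is sharp in both regimes.

Under Assumption 1 the exponent is $(2r-1)/(4r)$. For $r=1$ it equals $1/4$, where [19] has $1/10$. No refinement of the $\mathcal H_0$ analysis reaches it. We show that the best $\mathcal H_0$ exponent under Wu's hypotheses is $(2r-1)/(4r+2)$, and even when $\sigma_\ell\asymp\ell^{-\alpha}$ the minimax $\mathcal H_0$ exponent is only $(2r-1)/(4r+2/\alpha)$ [4].

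The network can be viewed as ridge regression with random features $K(\cdot,x_j)$, and $b$ corresponds to the leverage bounds in [1,12]. Here, however, the features are generated by the design points themselves. To handle this dependence we cut the kernel at the singular value $\sqrt\lambda$ and treat the two parts separately, as is done in sampling recovery [7]. Section 2 defines the exponents, and Section 3 shows that both parts behave well under sampling. Section 4 derives an expression for the error that can be estimated in each of the norms of interest. Upper and lower rates are proved in Section 5 and discussed in Section 6.

## 2. Spectral structure of indefinite kernels

Throughout, $\rho_X$ has full support and $K$ is continuous with $|K|\le1$. The last condition only fixes the scale of $\lambda$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2_{\rho_X}$, and $|\cdot|$ for the Euclidean norm. For matrices and operators, $\|\cdot\|$ is the operator norm.

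The operator $L_Kf=\int K(\cdot,t)f(t)\,d\rho_X(t)$ has positive singular values $1\ge\sigma_1\ge\sigma_2\ge\cdots$. Its orthonormal singular functions $\phi_\ell=\sigma_\ell^{-1}L_K\psi_\ell$ and $\psi_\ell=\sigma_\ell^{-1}L_K^*\phi_\ell$ are continuous. A continuous function that vanishes almost everywhere vanishes identically, so each section $K(x,\cdot)$ is orthogonal to the null space of $L_K$. Hence $K(x,\cdot)=\sum\sigma_\ell\phi_\ell(x)\psi_\ell$ in $L^2_{\rho_X}$ for every $x$, and similarly for $K(\cdot,t)$.

The condition of [19], which we use only where stated, is the following.

**Assumption 1.** For some $\kappa\ge1$, both $\sum_\ell\sigma_\ell\phi_\ell^2$ and $\sum_\ell\sigma_\ell\psi_\ell^2$ are bounded by $\kappa^2$.

The space $\mathcal H_0$ consists of the functions $f=\sum c_\ell\phi_\ell$ with $\|f\|_0^2=\sum c_\ell^2/\sigma_\ell<\infty$. Under Assumption 1 we have $\|f\|_\infty\le\kappa\|f\|_0$ and $\|K(\cdot,t)\|_0\le\kappa$.

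For a level $0<\tau\le1$ put

$$
\Phi(x)=(\phi_\ell(x))_{\sigma_\ell>\tau},\qquad \Psi(t)=(\psi_\ell(t))_{\sigma_\ell>\tau},\qquad
H(x,t)=K(x,t)-\sum_{\sigma_\ell>\tau}\sigma_\ell\phi_\ell(x)\psi_\ell(t),
$$

and

$$
n_0(x)=\sum_\ell\min\Big\{1,\frac{\sigma_\ell^2}{\tau^2}\Big\}\phi_\ell^2(x)=|\Phi(x)|^2+\frac{\|H(x,\cdot)\|^2}{\tau^2},\qquad
n_1(t)=|\Psi(t)|^2+\frac{\|H(\cdot,t)\|^2}{\tau^2}.
$$

**Definition 2.1.** Let $0<a,b\le2$ and $Q\ge1$. The kernel has *type* $(a,b)$ with constant $Q$ if, for all $0<\tau\le1$ and at all points,

$$
n_0\le Q\tau^{-a},\qquad n_1\le Q\tau^{-b},\qquad |H|\le Q\tau^{1-(a+b)/2}. \tag{2.1}
$$

The first two bounds imply that, for every $\theta>0$,

$$
\sum_{\theta<\sigma_\ell\le2\theta}\phi_\ell^2\le Q\theta^{-a},\qquad \sum_{\theta<\sigma_\ell\le2\theta}\psi_\ell^2\le Q\theta^{-b}. \tag{2.2}
$$

**Lemma 2.2.**

(i) Every continuous kernel has type $(2,2)$ with $Q=2$.

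(ii) Assumption 1 implies type $(1,1)$ with $Q=\kappa^2$.

(iii) If $a+b\ne2$, the third bound in (2.1) follows from the first two, with a larger $Q$.

**Proof.** (i) We have $n_0(x)\le\tau^{-2}\|K(x,\cdot)\|^2\le\tau^{-2}$, and likewise $n_1\le\tau^{-2}$. Also $|K(x,t)-H(x,t)|\le\|K(x,\cdot)\|\,|\Psi(t)|\le\tau^{-1}$.

(ii) The first two bounds follow from $\min\{1,u^2\}\le u$. The partial sums of $\sum_{\sigma_\ell\le\tau}\sigma_\ell\phi_\ell(x)\psi_\ell(t)$ are bounded by $\kappa^2$ and converge in mean square to $H$. Since $H$ is continuous, $|H|\le\kappa^2$ everywhere.

(iii) By (2.2), $\sum_{\theta<\sigma_\ell\le2\theta}\sigma_\ell|\phi_\ell(x)\psi_\ell(t)|\le2Q\theta^{1-(a+b)/2}$. If $a+b<2$, sum over $\theta=\tau/2,\tau/4,\dots$ and argue as in (ii). If $a+b>2$, sum over $\theta=\tau,2\tau,\dots$ to bound $K-H$, and use $|K|\le1\le\tau^{1-(a+b)/2}$. $\square$

**Example 2.3.** Let $X$ be the sphere $S^n$, $n\ge3$, with the uniform measure, and let

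$$
K(x,t)=\operatorname{sgn}(x\cdot t)\,|x\cdot t|^q,\qquad 0<q<1 .
$$

By the Funk–Hecke formula, the spherical harmonics of degree $j$ are eigenfunctions. The eigenvalue is zero for even $j$. For odd $j$ it is

$$
\frac{c_{n,q}}{\Gamma\big(1+\frac{q-j}2\big)\,\Gamma\big(\frac{j+q+n+1}2\big)},\qquad c_{n,q}>0,
$$

as follows from Rodrigues' formula for large $q$ and analytic continuation in $q$. By the reflection formula these numbers alternate in sign and have size $\asymp j^{-q-(n+1)/2}$. Their multiplicities are $\asymp j^{n-1}$, so

$$
\sigma_\ell\asymp\ell^{-1/a},\qquad a=\frac{2n}{n+1+2q}\in(1,2).
$$

Thus $\sum\sigma_\ell=\infty$, and Assumption 1 fails. By the addition theorem, $n_0=n_1$ is constant on $X$, and therefore of order $\tau^{-a}$. By Lemma 2.2(iii) the kernel has type $(a,a)$.

## 3. Approximation of the truncated integral operators

From now on $K$ has type $(a,b)$, $0<\lambda\le1$, and

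$$
\tau=\sqrt\lambda,\qquad N_0=Q\tau^{-a},\qquad N_1=Q\tau^{-b},\qquad N=\max\{N_0,N_1\}.
$$

In this notation $|H|\le\tau\sqrt{N_0N_1}$. All sample error bounds are proved under the condition

$$
m\ge3,\qquad m\ge c_*N\log m, \tag{3.1}
$$

where $c_*\ge1$ is fixed in Theorem 3.2. It implies $N\le m$ and $\tau^{-1}\le m^{1/a}$. The letters $C,c$ denote positive constants that depend only on the numerical parameters in the hypotheses. They do not depend on $m$, $\lambda$ or $x$, nor otherwise on $K$ and $\rho$.

On $\mathbb R^m$ we use $\langle u,v\rangle_m=\frac1m\sum u_iv_i$ and its norm $\|\cdot\|_m$. In these expressions a function $f$ stands for $Sf=(f(x_i))_{i=1}^m$. Define

$$
T\beta=\frac1m\sum_j\beta_jK(\cdot,x_j),\qquad T_<\beta=\frac1m\sum_j\beta_jH(\cdot,x_j),\qquad
T_>\beta=T\beta-T_<\beta=\sum_{\sigma_\ell>\tau}\sigma_\ell\langle\beta,\psi_\ell\rangle_m\phi_\ell .
$$

Put also $\hat n(x)=|\Phi(x)|^2+\tau^{-2}\|H(x,\cdot)\|_m^2$, so that $\mathbb E\hat n(x)=n_0(x)$.

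We use two results of Tropp [16, Lemma 3.4 and Theorem 1.1]. First, independent bounded symmetric random matrices satisfy

$$
\mathbb E\operatorname{tr}\exp\sum Y_i\le\operatorname{tr}\exp\sum\log\mathbb Ee^{Y_i}.
$$

Second, if $\zeta_1,\dots,\zeta_m$ are i.i.d. in $\mathbb R^D$ with $\mathbb E\zeta_i\zeta_i^\top=I$ and $|\zeta_i|^2\le L$, then

$$
\mathbb P\Big\{\frac1m\sum\zeta_i\zeta_i^\top\not\succeq\frac12I\Big\}\le De^{-m/(8L)}. \tag{3.2}
$$

The following dimension-free upper bound is of a known kind (compare [10]).

**Lemma 3.1.** Let $\zeta_1,\dots,\zeta_n$, $n\le m$, be i.i.d. in a separable Hilbert space, with $\|\mathbb E\zeta_i\otimes\zeta_i\|\le\mu$ and $\|\zeta_i\|^2\le\mu N$, where $N\le m$. Then

$$
\mathbb P\Big\{\Big\|\frac1m\sum_{i}\zeta_i\otimes\zeta_i\Big\|>3\mu\Big\}\le\delta:=4me^{-m/N}.
$$

**Proof.** Passing to increasing finite-dimensional projections, we may assume that the dimension is finite. Put $Y_i=\zeta_i\otimes\zeta_i/(\mu N)$ and $\Sigma=2n\,\mathbb EY_1$. Since $0\preceq Y_i\preceq I$, we have $\log\mathbb Ee^{Y_i}\preceq2\,\mathbb EY_i$. Moreover $\operatorname{tr}\Sigma\le2m$ and $\|\Sigma\|\le2m/N$. Hence

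$$
\mathbb E\operatorname{tr}\big(e^{\sum Y_i}-I\big)\le\operatorname{tr}(e^\Sigma-I)\le e^{\|\Sigma\|}\operatorname{tr}\Sigma\le2me^{2m/N}.
$$

On the event in question, the trace on the left exceeds $e^{3m/N}-1\ge\frac12e^{3m/N}$. Markov's inequality completes the proof. $\square$

**Theorem 3.2.** Let $F\subset X$ be a fixed set of at most $m^{d'}$ points. There is $c_*=c_*(a,d')$ such that, under (3.1), the following hold on an event $\mathcal G$ that depends only on $x_1,\dots,x_m$ and satisfies $\mathbb P(\mathcal G^c)\le\lambda^2/m^2$.

(i) Both $\frac1m\sum\Phi(x_i)\Phi(x_i)^\top$ and $\frac1m\sum\Psi(x_i)\Psi(x_i)^\top$ are $\succeq\frac12I$.

(ii) The matrix $\mathbf H=\frac1m[H(x_i,x_j)]$ has norm at most $17\tau$. That is, $\|T_<\beta\|_m\le17\tau\|\beta\|_m$ for all $\beta$.

(iii) $\|T_<\beta\|\le2\tau\|\beta\|_m$ for all $\beta$. Under Assumption 1, with $N=\kappa^2/\tau$, also $\|T_<\beta\|_0\le2\sqrt\tau\,\|\beta\|_m$.

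(iv) $\hat n(x)\le4N_0$ for all $x\in F$.

**Proof.** The vectors $\Phi$ and $\Psi$ have dimension $\mathbb E|\Phi|^2\le N\le m$. By (3.2), (i) fails with probability at most $2me^{-m/(8N)}$.

For (iii), apply Lemma 3.1 to $\zeta_j=H(\cdot,x_j)$. Take $\mu=\tau^2$ in $L^2_{\rho_X}$ and $\mu=\tau$ in $\mathcal H_0$.

For a fixed $x$ and a fixed $J\subset\{1,\dots,m\}$, the scalar case of the lemma with $\mu=\tau^2N_0$ gives

$$
\mathbb P\Big\{\frac1m\sum_{j\in J}H(x,x_j)^2>3\tau^2N_0\Big\}\le\delta. \tag{3.3}
$$

So (iv) fails with probability at most $|F|\delta$.

For (ii) we separate rows from columns, following the decoupling method for random submatrices [3,11]. Let $P_I$ be the coordinate projection onto $I\subset\{1,\dots,m\}$. Then

$$
\mathbf H=\operatorname{diag}\mathbf H+4\cdot2^{-m}\sum_IP_I\mathbf HP_{I^c}. \tag{3.4}
$$

Fix $I$, and put $J=I^c$ and $\eta(x)=m^{-1/2}(H(x,x_j))_{j\in J}$. Then

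$$
\|P_I\mathbf HP_J\|^2=\Big\|\frac1m\sum_{i\in I}\eta(x_i)\eta(x_i)^\top\Big\|.
$$

The matrix $\int\eta\eta^\top d\rho_X$ has the same norm as $\frac1m\sum_{j\in J}H(\cdot,x_j)\otimes H(\cdot,x_j)$. By Lemma 3.1 this norm is at most $3\tau^2$, except with probability $\delta$. Condition on points $(x_j)_{j\in J}$ for which this bound holds. Lemma 3.1 then applies, with $\mu=3\tau^2$, to the truncated vectors

$$
\eta(x_i)\mathbf 1\{|\eta(x_i)|^2\le3\tau^2N\},\qquad i\in I.
$$

By (3.3), applied conditionally on $x_i$, the unconditional probability that truncation changes any of these vectors is at most $m\delta$. Therefore

$$
\mathbb P\{\|P_I\mathbf HP_J\|>3\tau\}\le(m+2)\delta .
$$

By Markov's inequality, the proportion of sets $I$ with $\|P_I\mathbf HP_{I^c}\|>3\tau$ is at most $1/m$, except with probability $m(m+2)\delta$. For those sets we use $\|P_I\mathbf HP_{I^c}\|\le\sup|H|\le\tau m$. The diagonal has norm at most $\tau$. So (3.4) gives $\|\mathbf H\|\le\tau+4(3\tau+\tau)=17\tau$.

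The total probability of failure is at most $Cm^{3+d'-c_*/8}$. Since $\lambda^2\ge m^{-4/a}$, this is below $\lambda^2/m^2$ when $c_*$ is large enough. $\square$

For a square integrable function $\xi(x,y)$, write $\xi_i=\xi(x_i,y_i)$ and define

$$
\Delta_\xi=\frac1m\sum_i\xi_i\Phi(x_i)-\mathbb E[\xi\Phi(x)],\qquad
e_\xi(t)=\frac1m\sum_i\xi_iH(x_i,t)-\mathbb E[\xi H(x,t)],
$$

and $U_\xi=|\Delta_\xi|+\tau^{-1}\|e_\xi\|_m$. Let $\Delta^*_\xi,e_\xi^*,U_\xi^*$ be the same quantities for the transposed kernel. They are obtained by replacing $\Phi$ by $\Psi$ and exchanging the arguments of $H$.

**Lemma 3.3.** Under (3.1), $\mathbb EU_\xi^2\le16N_0\,\mathbb E\xi^2/m$ and $\mathbb E(U^*_\xi)^2\le16N_1\,\mathbb E\xi^2/m$.

**Proof.** Put $v^2=N_0\mathbb E\xi^2/m$. By independence, $\mathbb E|\Delta_\xi|^2\le v^2$. In $e_\xi(x_j)$, the centered terms with $i\ne j$ are independent given $x_j$. Their sum has second moment at most $\frac1m\mathbb E[\xi^2\|H(x,\cdot)\|^2]\le\tau^2v^2$. The term $i=j$ has root mean square at most $\frac2m\tau(N_0N_1\mathbb E\xi^2)^{1/2}\le2\tau v$. Thus $\mathbb E\|e_\xi\|_m^2\le9\tau^2v^2$, which gives the first bound. The second is symmetric. $\square$

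## 4. Expression of the sample error

Define

$$
[\beta,\gamma]=\langle T\beta,T\gamma\rangle_m+\lambda\langle\beta,\gamma\rangle_m,\qquad \|\beta\|_*^2=[\beta,\beta].
$$

For any $\mathbf y\in\mathbb R^m$, let $\beta(\mathbf y)$ be the solution of

$$
[\beta(\mathbf y),\gamma]=\langle\mathbf y,T\gamma\rangle_m\quad\text{for all }\gamma\in\mathbb R^m. \tag{4.1}
$$

Then $\|\beta(\mathbf y)\|_*\le\|\mathbf y\|_m$. For the observed outputs, (4.1) is the normal equation of (1.1) in the variable $\beta=m\alpha$. We denote its solution by $\beta_{\mathbf z}$, so that $f_{\mathbf z}=T\beta_{\mathbf z}$.

**Lemma 4.1.** For $p\in\operatorname{span}\{\phi_\ell:\sigma_\ell>\tau\}$ and $u\in\mathbb R^m$,

$$
|p(x)+T_<u(x)|\le\hat n(x)^{1/2}\big(\|p\|+\tau\|u\|_m\big). \tag{4.2}
$$

On $\mathcal G$, for all $\beta$ and $x$, we have $\|T_>\beta\|\le25\|\beta\|_*$ and $|T\beta(x)|\le26\,\hat n(x)^{1/2}\|\beta\|_*$.

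**Proof.** Inequality (4.2) follows from the Cauchy–Schwarz inequality. By Theorem 3.2(i) and (ii),

$$
\|T_>\beta\|\le\sqrt2\|T_>\beta\|_m\le\sqrt2\big(\|T\beta\|_m+17\tau\|\beta\|_m\big)\le25\|\beta\|_* .
$$

The last claim is (4.2) with $p=T_>\beta$ and $u=\beta$. $\square$

The population counterparts of $\beta_{\mathbf z}$ and $f_{\mathbf z}$ are

$$
h=(\lambda I+L_K^*L_K)^{-1}L_K^*f_\rho,\qquad f_\lambda=L_Kh .
$$

Put $R=f_\rho-f_\lambda$ and $\mathcal A^2=\|R\|^2+\lambda\|h\|^2$. We use the continuous version $h=\lambda^{-1}L_K^*R$. It satisfies

$$
\lambda\langle h,\gamma\rangle_m=\langle R,T\gamma\rangle\quad\text{for all }\gamma\in\mathbb R^m. \tag{4.3}
$$

With $f_\ell=\langle f_\rho,\phi_\ell\rangle$ we have $h(t)=\sum\frac{\sigma_\ell f_\ell}{\sigma_\ell^2+\lambda}\psi_\ell(t)$. Also $\sum\frac{\lambda f_\ell^2}{\sigma_\ell^2+\lambda}\le\mathcal A^2$, with equality when $f_\rho$ lies in the closed span of the $\phi_\ell$. The Cauchy–Schwarz inequality gives

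$$
\tau\|h\|_\infty\le\sqrt{N_1}\,\mathcal A. \tag{4.4}
$$

Finally, write $\varepsilon=y-f_\rho(x)$ and $\sigma_\rho^2=\mathbb E\varepsilon^2$.

**Theorem 4.2.** Assume (3.1). Put $u=\beta_{\mathbf z}-Sh$ and $e=e_h^*=T_<Sh-L_Hh$. On $\mathcal G$,

$$
f_{\mathbf z}-f_\lambda=p+T_<u+e,\qquad \|p\|+\tau\|u\|_m\le W,
$$

where $p\in\operatorname{span}\{\phi_\ell:\sigma_\ell>\tau\}$ and $W$ is a random variable with

$$
\mathbb EW^2\le C\,\frac{N_0\sigma_\rho^2+N\mathcal A^2}m .
$$

**Proof.** We first correct $Sh$ so that it reproduces the leading part of $f_\lambda$ exactly. Let $\hat\Sigma=\frac1m\sum\Psi(x_i)\Psi(x_i)^\top$, and set

$$
w_i=\Psi(x_i)^\top\hat\Sigma^{-1}\Delta_h^*,\qquad v=Sh-w .
$$

Then $\|w\|_m^2=(\Delta_h^*)^\top\hat\Sigma^{-1}\Delta_h^*\le2|\Delta_h^*|^2$, and $\langle v,\psi_\ell\rangle_m=\langle h,\psi_\ell\rangle$ whenever $\sigma_\ell>\tau$. Hence $T_>v=f_\lambda-L_Hh$, and

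$$
Tv-f_\lambda=e-T_<w. \tag{4.5}
$$

Let $\xi=y-f_\lambda(x)$, so that $\mathbb E(\xi|x)=R(x)$. By (4.1), (4.3) and (4.5),

$$
[\beta_{\mathbf z}-v,\gamma]=\Big(\langle\xi,T\gamma\rangle_m-\langle R,T\gamma\rangle\Big)-\langle e-T_<w,T\gamma\rangle_m+\lambda\langle w,\gamma\rangle_m .
$$

Write $T_>\gamma=\mathbf c\cdot\Phi$, so that $|\mathbf c|\le25\|\gamma\|_*$ by Lemma 4.1. The expression in parentheses equals $\mathbf c\cdot\Delta_\xi+\langle e_\xi,\gamma\rangle_m$, and is therefore at most $25U_\xi\|\gamma\|_*$. The other two terms are together at most

$$
\big(\|e\|_m+18\tau\|w\|_m\big)\|\gamma\|_*\le26\,\tau U_h^*\|\gamma\|_* .
$$

Taking $\gamma=\beta_{\mathbf z}-v$ gives $\|\beta_{\mathbf z}-v\|_*\le26(U_\xi+\tau U_h^*)$.

Now put $p=T_>(\beta_{\mathbf z}-v)$. Since $u=\beta_{\mathbf z}-v-w$, the stated identity follows from (4.5). Moreover,

$$
\|p\|+\tau\|u\|_m\le26\|\beta_{\mathbf z}-v\|_*+\tau\|w\|_m\le W:=C(U_\xi+\tau U_h^*).
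$$

Lemma 3.3 and $\mathbb E\xi^2=\sigma_\rho^2+\|R\|^2$ give the bound on $\mathbb EW^2$. $\square$

The value of the network at $x$ is linear in the outputs. Thus $T\beta(\mathbf y)(x)=\langle\hat G_x,\mathbf y\rangle_m$, where $\hat G_x\in\mathbb R^m$ depends only on the inputs. We compare these weights with the equivalent kernel

$$
G_\lambda(x,t)=\sum_\ell\frac{\sigma_\ell^2}{\sigma_\ell^2+\lambda}\phi_\ell(x)\phi_\ell(t),
$$

which satisfies $\|G_\lambda(x,\cdot)\|^2\le n_0(x)$ and $|G_\lambda|\le N_0$. As in [18,20], the comparison goes through an auxiliary problem without noise. In our setting that problem involves the transposed kernel.

**Theorem 4.3.** Assume (3.1). For every $x$ we have $\|\hat G_x\|_m\le26\,\hat n(x)^{1/2}$ on $\mathcal G$, and

$$
\mathbb E\big[\|\hat G_x-G_\lambda(x,\cdot)\|_m^2\mathbf 1_{\mathcal G}\big]\le C\,\frac{Nn_0(x)}m .
$$

**Proof.** The first bound follows from Lemma 4.1 and $\|\beta(\mathbf y)\|_*\le\|\mathbf y\|_m$.

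With $\mathbf K=\frac1m[K(x_i,x_j)]$ we have $\beta(\mathbf y)=(\lambda I+\mathbf K^\top\mathbf K)^{-1}\mathbf K^\top\mathbf y$. Hence

$$
\hat G_x=(\lambda I+\mathbf K\mathbf K^\top)^{-1}\mathbf K\,SK(x,\cdot).
$$

This is the coefficient vector of the network with the transposed kernel, fitted without noise to the target $K(x,\cdot)$. For that problem $h=G_\lambda(x,\cdot)$ and

$$
\mathcal A^2=\sum_\ell\frac{\lambda\sigma_\ell^2\phi_\ell^2(x)}{\sigma_\ell^2+\lambda}\le\lambda n_0(x).
$$

The proof of Theorem 4.2 uses only parts (i) and (ii) of Theorem 3.2, which are invariant under transposition. Its bound on $\tau\|u\|_m$ therefore applies and gives the claim. $\square$

**Lemma 4.4.** Assume (3.1), and let $Z=\|\beta_{\mathbf z}\|_m+\|h\|$. Then $\|f_{\mathbf z}-f_\lambda\|_\infty\le Z$, and under Assumption 1 also $\|f_{\mathbf z}-f_\lambda\|_0\le\kappa Z$. Moreover,

$$
(\mathbb EZ^2)^{1/2}\le\frac{3(\sigma_\rho+\mathcal A)}\lambda,\qquad \mathbb E[Z\mathbf 1_{\mathcal G^c}]\le\frac{3(\sigma_\rho+\mathcal A)}m .
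$$

**Proof.** The first two claims follow from $|K|\le1$ and $\|K(\cdot,t)\|_0\le\kappa$. For the third, use $\|\beta_{\mathbf z}\|_m\le\|\mathbf y\|_m/\tau$, $\|h\|\le\mathcal A/\tau$ and $\|f_\rho\|\le\|R\|+\|h\|\le2\mathcal A/\tau$. The last follows by the Cauchy–Schwarz inequality. $\square$

## 5. Convergence analysis

We first bound the approximation error. We then treat pointwise and uniform convergence, the two Hilbert space norms of [19], and lower bounds.

### 5.1. Preliminaries

The regularity condition is the one used in [19].

**Assumption 2.** $f_\rho=\sum_\ell\sigma_\ell^rg_\ell\phi_\ell$ with $r>0$ and $\sum g_\ell^2\le M^2$.

It implies

$$
\mathcal A\le M\tau^{\min\{r,1\}}. \tag{5.1}
$$

If $2r>a$, the series converges uniformly by (2.2), and $f_\rho$ denotes its continuous sum.

For the supremum norm we use one further condition.

**Assumption 3.** The noise satisfies $\mathbb E(e^{t\varepsilon}|x)\le e^{\nu^2t^2/2}$ for all real $t$. In addition, for each $0<\eta\le1$ there is a set $F\subset X$ of at most $(B/\eta)^d$ points such that every $x$ has some $x'\in F$ with $\|K(x,\cdot)-K(x',\cdot)\|_\infty\le\eta$.

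Bounded outputs and a Hölder kernel on a compact subset of Euclidean space satisfy this assumption.

To cover arbitrarily large $r$ at no extra cost, we also consider the classical extrapolation of Tikhonov regularization (see [5]):

$$
f_{\mathbf z}^{(k)}=\sum_{j=1}^k(-1)^{j-1}\binom kjf_{\mathbf z,j\lambda},\qquad
f_\lambda^{(k)}=\sum_{j=1}^k(-1)^{j-1}\binom kjf_{j\lambda}.
$$

The case $k=1$ is the algorithm (1.1) itself.

**Theorem 5.1.** Under Assumption 2,

$$
\begin{aligned}
\|f_\lambda^{(k)}-f_\rho\|&\le C\tau^r &&\text{for }0<r\le2k,\\
\|f_\lambda^{(k)}-f_\rho\|_0&\le C\tau^{r-1/2} &&\text{for }\tfrac12\le r\le2k+\tfrac12,\\
\|f_\lambda^{(k)}-f_\rho\|_\infty&\le C\tau^{r-a/2} &&\text{for }\tfrac a2<r<2k+\tfrac a2 .
\end{aligned}
$$

Under Assumption 1 the last bound also holds for $a=1$ and $r=2k+\frac12$.

**Proof.** By partial fractions,

$$
\pi(u):=\sum_{j=1}^k(-1)^{j-1}\binom kj\frac{j\lambda}{u+j\lambda}=\prod_{j=1}^k\frac{j\lambda}{u+j\lambda}\le k!\min\{1,\lambda/u\}^k .
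$$

Since $\pi(0)=1$, we have $f_\rho-f_\lambda^{(k)}=\sum\pi(\sigma_\ell^2)\sigma_\ell^rg_\ell\phi_\ell$. The first two bounds follow from $\pi(\sigma^2)\sigma^t\le k!\,\tau^t$ for $0\le t\le2k$. For the third, the Cauchy–Schwarz inequality and (2.2) with $\theta=2^j\tau$ give

$$
|f_\rho(x)-f_\lambda^{(k)}(x)|^2\le C\sum_{j\in\mathbb Z}\min\{1,2^{-4kj}\}(2^j\tau)^{2r-a}\le C\tau^{2r-a}.
$$

The endpoint case follows from $\|\cdot\|_\infty\le\kappa\|\cdot\|_0$. $\square$

### 5.2. Pointwise convergence and convergence in $C(X)$

Put

$$
\omega_m(x)^2=\sum_\ell\min\{\sigma_\ell^{2r},m^{-1}\}\,\phi_\ell^2(x).
$$

Theorem 5.7 will show that $\omega_m(x)/4$ is a minimax lower bound for estimating $f_\rho(x)$. The following is our main result.

**Theorem 5.2.** Let $K$ have type $(a,b)$, let $\mathbb E(\varepsilon^2|x)\le\nu^2$, and let Assumption 2 hold with $\frac a2<r<2k+\frac a2$. Put $s=\max\{2r,b\}$. The following hold for all large $m$.

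(i) If $\lambda=(c_*Q\log m/m)^{2/s}$, then

$$
\sup_x\mathbb E|f_{\mathbf z}^{(k)}(x)-f_\rho(x)|\le C\Big(\frac{\log m}m\Big)^{\frac{2r-a}{2s}} .
$$

Under Assumption 3, the same bound holds for $\mathbb E\|f_{\mathbf z}^{(k)}-f_\rho\|_\infty$.

(ii) If $2r>b$ and $\lambda=m^{-1/r}$, then

$$
\sup_x\mathbb E|f_{\mathbf z}^{(k)}(x)-f_\rho(x)|\le Cm^{-\frac{2r-a}{4r}} .
$$

(iii) If $b<2r\le2$ and $\lambda=m^{-1/r}$, then for every $x$,

$$
\mathbb E|f_{\mathbf z}(x)-f_\rho(x)|\le C\big(\omega_m(x)+m^{-1}\big).
$$

In particular, under Assumption 1 and for $\frac12<r\le\frac52$, the algorithm (1.1) has pointwise error $O(m^{-\frac{2r-1}{4r}})$. If Assumption 3 also holds, its uniform error is $O((\log m/m)^{\frac{2r-1}{4r}})$.

We deduce this from Theorem 5.1 and the next bound. Let

$$
\Lambda(x)=\frac1m\sum_i\varepsilon_iG_\lambda(x,x_i),\qquad \Gamma=\nu+\sqrt N\mathcal A .
$$

**Theorem 5.3.** Assume (3.1) and $\mathbb E(\varepsilon^2|x)\le\nu^2$. For every $x$,

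$$
\mathbb E|f_{\mathbf z}(x)-f_\lambda(x)-\Lambda(x)|\le C\Big(\frac\nu{\sqrt m}+\mathcal A\Big)\sqrt{\frac{Nn_0(x)}m}+\frac{C(\nu+\mathcal A)}m, \tag{5.2}
$$

$$
\mathbb E|f_{\mathbf z}(x)-f_\lambda(x)|\le C\Gamma\Big(\sqrt{\frac{n_0(x)}m}+\frac1m\Big). \tag{5.3}
$$

Under Assumption 3, with $c_*$ depending on $a,B,d$,

$$
\mathbb E\|f_{\mathbf z}-f_\lambda\|_\infty\le C\Gamma\sqrt{\frac{N_0\log m}m}. \tag{5.4}
$$

**Proof.** Let $f^\circ=T\beta(Sf_\rho)$ be the network fitted without noise. Then

$$
f_{\mathbf z}(x)=f^\circ(x)+\langle\hat G_x,\varepsilon\rangle_m .
$$

Apply Theorem 4.2 to the law of $(x,f_\rho(x))$. Together with (4.2) it shows that, on $\mathcal G$ and for all $x$,

$$
|f^\circ(x)-f_\lambda(x)|\le\hat n(x)^{1/2}W^\circ+|e(x)|,\qquad \mathbb E(W^\circ)^2\le CN\mathcal A^2/m. \tag{5.5}
$$

Here $e(x)$ is the centered average of the independent variables $h(x_j)H(x,x_j)$. By (4.4), they have second moment at most $N\mathcal A^2n_0(x)$ and absolute value at most $N\mathcal A\sqrt{N_0}$. Since $\mathbb E\hat n(x)=n_0(x)$, the Cauchy–Schwarz inequality gives

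$$
\mathbb E\big[|f^\circ(x)-f_\lambda(x)|\mathbf 1_{\mathcal G}\big]\le C\mathcal A\sqrt{Nn_0(x)/m}.
$$

Given the inputs, the $\varepsilon_i$ are independent and centered. So $\langle\hat G_x,\varepsilon\rangle_m-\Lambda(x)$ has conditional second moment at most $\nu^2\|\hat G_x-G_\lambda(x,\cdot)\|_m^2/m$. Theorem 4.3 now bounds the contribution of $\mathcal G$ to (5.2). The contribution of $\mathcal G^c$ is at most $C(\nu+\mathcal A)/m$, by Lemma 4.4 and

$$
\mathbb E\Lambda(x)^2\le\nu^2n_0(x)/m\le\nu^2 .
$$

This proves (5.2). The last display and $N\le m$ then give (5.3).

For (5.4), take the set $F$ of Assumption 3 with $\eta=\lambda/m$. Since $\lambda^{-1}\le m^{2/a}$, it has at most $m^{d'}$ points, with $d'=d'(a,B,d)$. Use this set in Theorem 3.2. From $f_{\mathbf z}=T\beta_{\mathbf z}$ and $f_\lambda=L_Kh$ we get

$$
\|f_{\mathbf z}-f_\lambda\|_\infty\le\max_{x\in F}|f_{\mathbf z}(x)-f_\lambda(x)|+\eta Z .
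$$

By Lemma 4.4, the term $\eta Z$ and the event $\mathcal G^c$ contribute at most $C\Gamma/m$. Three terms remain on $\mathcal G$. Put $L=\log(2|F|)\le C\log m$.

First, $\hat n\le4N_0$ on $F$. So the first term in (5.5) contributes at most $C\mathcal A\sqrt{NN_0/m}$.

Second, Bernstein's inequality and a union bound over $F$ give

$$
\mathbb E\max_{x\in F}|e(x)|\le C\mathcal A\sqrt{NN_0}\Big(\sqrt{\frac Lm}+\frac{\sqrt NL}m\Big)\le C\mathcal A\sqrt{\frac{NN_0L}m},
$$

where the last step uses $NL\le Cm$.

Third, fix inputs in $\mathcal G$ and $x\in F$. By Theorem 4.3, $\langle\hat G_x,\varepsilon\rangle_m$ is sub-Gaussian with variance parameter $\nu^2\|\hat G_x\|_m^2/m\le C\nu^2N_0/m$. The expected maximum of the absolute values over $F$ is therefore at most $C\nu\sqrt{N_0L/m}$.

Adding these bounds proves (5.4). $\square$

**Proof of Theorem 5.2.** We apply Theorem 5.3 at $\lambda,2\lambda,\dots,k\lambda$, all of which are at most 1 for large $m$. Condition (3.1) at $\lambda$ implies it at the other values, and the resulting bounds have the same order.

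(i) Since $s\ge\max\{a,b\}$, we have $N\le Q\tau^{-s}=m/(c_*\log m)$. This is (3.1). Also

$$
\sqrt{N_0\log m/m}\le C\tau^{(s-a)/2}\le C\tau^{r-a/2}.
$$

If $r\ge1$, then $\Gamma\le C$ by (5.1) and $N\le Q\tau^{-2}$. If $r<1$, then (3.1) and (5.1) give

$$
\sqrt N\mathcal A\sqrt{N_0\log m/m}\le\mathcal A\sqrt{N_0}\le C\tau^{r-a/2}.
$$

In both cases the sample error is $O(\tau^{r-a/2})$. By Theorem 5.1, so is the approximation error.

(ii) Now $\tau^{2r}=1/m$ and $2r>\max\{a,b\}$. Hence (3.1) holds for large $m$, and $\Gamma\le C$ by (5.1). The bound (5.3) is again $O(\tau^{r-a/2})$.

(iii) For $r\le1$ and $\tau^{2r}=1/m$, both $m^{-1}\min\{1,\sigma^2/\tau^2\}$ and $\sigma^{2r}\lambda^2/(\sigma^2+\lambda)^2$ are at most $\min\{\sigma^{2r},m^{-1}\}$. So $n_0(x)/m\le\omega_m(x)^2$ and $|f_\lambda(x)-f_\rho(x)|\le M\omega_m(x)$. The claim follows from (5.3).

The final statement is the case $k=a=b=1$. Its endpoint $r=\frac52$ is covered by the last sentence of Theorem 5.1. $\square$

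The expansion (5.2) also identifies the limit law of the sample error.

**Corollary 5.4.** Let Assumption 2 hold with $\max\{a,b\}<2\min\{r,1\}$, and let $\varepsilon$ be independent of the input, with variance $\nu^2>0$. Suppose that $\lambda\to0$ subject to (3.1), and that $|\Phi(x)|^2\ge c\tau^{-a}$ for small $\tau$ at a given point $x$. Then

$$
\frac{\sqrt m\,(f_{\mathbf z}(x)-f_\lambda(x))}{\nu\|G_\lambda(x,\cdot)\|}
$$

converges in law to the standard normal distribution.

**Proof.** We have $\|G_\lambda(x,\cdot)\|^2\ge|\Phi(x)|^2/4\ge cN_0$, while $N/m\to0$ and $N\mathcal A^2\to0$. By (5.2) we may replace $f_{\mathbf z}(x)-f_\lambda(x)$ by $\Lambda(x)$. Lindeberg's condition holds because $\sup|G_\lambda|/(\sqrt m\|G_\lambda(x,\cdot)\|)\le C\sqrt{N_0/m}\to0$. $\square$

### 5.3. Convergence in $\mathcal H_0$ and in $L^2_{\rho_X}$

In this subsection, as in [19], the outputs need only have a finite second moment.

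**Theorem 5.5.** Let Assumption 2 hold, and let $m$ be large.

(i) Under Assumption 1, if $\frac12<r\le2k+\frac12$ and $\lambda=m^{-2/(2r+1)}$, then

$$
\mathbb E\|f_{\mathbf z}^{(k)}-f_\rho\|_0\le Cm^{-\frac{2r-1}{4r+2}} .
$$

(ii) If $K$ has type $(a,b)$, $0<r\le2k$, $2r+a>b$ and $\lambda=m^{-2/(2r+a)}$, then

$$
\mathbb E\|f_{\mathbf z}^{(k)}-f_\rho\|\le Cm^{-\frac r{2r+a}} .
$$

With $k=a=b=1$ this improves every convergence rate in [19, Theorems 5.4 and 5.6], under the same hypotheses. For large $r$, the rates $m^{-1/4}$ and $m^{-2/7}$ obtained there become $m^{-1/3}$ and $m^{-2/5}$. These exponents are familiar from positive semi-definite kernels [4,14]. For indefinite kernels satisfying Assumption 1, with bounded outputs and $\frac12\le r\le2$, the optimal $L^2_{\rho_X}$ rate is due to Guo and Shi [6].

The theorem rests on the following sample error bounds.

**Theorem 5.6.** Under (3.1),

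$$
\mathbb E\|f_{\mathbf z}-f_\lambda\|\le C\,\frac{\sigma_\rho\sqrt{N_0}+\mathcal A\sqrt N}{\sqrt m}.
$$

Under Assumption 1 and (3.1) with $N=\kappa^2/\tau$,

$$
\mathbb E\|f_{\mathbf z}-f_\lambda\|_0\le C\,\frac{\sigma_\rho+\mathcal A}{\sqrt{\lambda m}}.
$$

**Proof.** Use Theorem 4.2, Theorem 3.2(iii) and $\|p\|_0\le\tau^{-1/2}\|p\|$. On $\mathcal G$ they give

$$
\|f_{\mathbf z}-f_\lambda\|\le2W+\|e\|,\qquad \|f_{\mathbf z}-f_\lambda\|_0\le2\tau^{-1/2}W+\|e\|_0 .
$$

The function $e$ is the centered average of the independent vectors $h(x_j)H(\cdot,x_j)$. Hence $\mathbb E\|e\|^2\le\lambda N_1\|h\|^2/m$ and $\mathbb E\|e\|_0^2\le\kappa^2\|h\|^2/m$. Now use $\lambda\|h\|^2\le\mathcal A^2$, and apply Lemma 4.4 on $\mathcal G^c$. $\square$

**Proof of Theorem 5.5.** In both parts (3.1) holds for large $m$. In (i), $\mathcal A\le M$ and $(\lambda m)^{-1/2}=\tau^{r-1/2}$. In (ii), $\sqrt{N_0/m}=\sqrt Q\,\tau^r$. Furthermore, $\mathcal A\sqrt{N/m}$ is at most $M\tau^r$ if $r\le1$, and at most $Cm^{-1/2}\le C\tau^r$ if $r>1$. Apply Theorem 5.6 at $\lambda,\dots,k\lambda$ and add the bounds of Theorem 5.1. $\square$

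### 5.4. Lower bounds

Fix $K$ and $\rho_X$. By the minimax risk we mean the infimum, over all estimators, of the largest expected error over the targets satisfying Assumption 2 with $M=1$. The noise is standard Gaussian and independent of the input. The estimator may know $K$ and $\rho_X$.

We use the following standard facts [17, Chapter 2]. The Kullback–Leibler divergence between the sample laws of two targets $f,f'$ is $\frac m2\|f-f'\|^2$. If it is at most $\frac12$, the two error probabilities of any test sum to at least $\frac12$. If $n\ge16$ hypotheses have pairwise divergences at most $\frac14\log n$, then by Fano's inequality every test has average error probability at least $\frac12$.

**Theorem 5.7.**

(i) Let $K$ have type $(a,b)$, and let $2r>a$. The minimax risk at any point $x$ is at least $\omega_m(x)/4$.

(ii) Suppose in addition that $\sigma_\ell\ge c_0\ell^{-1/a}$ for all $\ell\ge1$. For large $m$, $\sup_x\omega_m(x)\ge cm^{-\frac{2r-a}{4r}}$, and the minimax risk in the supremum norm is at least $c(\log m/m)^{\frac{2r-a}{4r}}$.

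(iii) For each $r>0$ and $m$, there are $K$ and $\rho_X$ satisfying Assumption 1 with $\kappa=1$ for which the minimax risk in $L^2_{\rho_X}$ is at least $cm^{-\frac r{2r+1}}$. For the same pair, the minimax risks in $C(X)$ and in $\mathcal H_0$ are at least $cm^{-\frac{2r-1}{4r+2}}$.

**Proof.** (i) Assume $\omega=\omega_m(x)>0$, and put

$$
f=\frac1{2\omega}\sum_\ell\min\{\sigma_\ell^{2r},m^{-1}\}\phi_\ell(x)\phi_\ell .
$$

Both $f$ and $-f$ satisfy Assumption 2 with $M=1$. Also $f(x)=\omega/2$ and $\|f\|^2\le1/(4m)$. By Pinsker's inequality the two sample laws have total variation distance at most $\frac12$. Hence the two risks of any estimator sum to at least $\omega/2$.

(ii) Let $D$ be the number of singular values above $\tau$. For small $\tau$ we have $cN_0\le D\le N_0$. With $\tau^{2r}=1/m$, the first claim follows from $\int\omega_m^2\,d\rho_X\ge D/m$.

For the second claim take $\tau^{2r}=\log m/m$ and $\Pi(x,t)=\Phi(x)\cdot\Phi(t)$. The function $|\Phi|^2$ has mean $D$ and is bounded by $N_0$. So the set $E=\{|\Phi|^2\ge D/2\}$ has measure at least $D/(2N_0)$. For each $t$, the set $\{|\Pi(t,\cdot)|>D/4\}$ has measure at most $16N_0/D^2$, by Chebyshev's inequality. Choosing points one at a time, we obtain $t_1,\dots,t_n\in E$ with

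$$
|\Pi(t_i,t_j)|\le D/4\quad(i\ne j),\qquad n\ge\frac{D^3}{32N_0^2}\ge c\tau^{-a}.
$$

Put $f_j=\eta\tau^rN_0^{-1/2}\Pi(t_j,\cdot)$ with $0<\eta\le1$. These functions satisfy Assumption 2 with $M=1$, and $\|f_j\|\le\eta\tau^r$. For $i\ne j$ we have $f_j(t_j)-f_i(t_j)\ge c\eta\tau^{r-a/2}$. The pairwise divergences are at most $2\eta^2\log m$, which is below $\frac14\log n$ for a small fixed $\eta$. Fano's inequality gives the bound.

(iii) Let $D=\lfloor m^{1/(2r+1)}\rfloor$. Take $X=\{\pm1\}^D$ with the uniform measure and $K(x,t)=D^{-1}\sum_j(-1)^jx^{(j)}t^{(j)}$. There are $D$ singular values, all equal to $1/D$, and $\kappa=1$. The targets

$$
f_\theta(x)=\frac1{2\sqrt m}\sum_j\theta_jx^{(j)},\qquad\theta\in\{\pm1\}^D,
$$

satisfy Assumption 2 with $M=1$. Changing one sign gives divergence $\frac12$. So every estimator of $\theta$ gets on average at least $D/4$ signs wrong, which is Assouad's argument.

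If $\theta$ and $\theta'$ differ in $l$ places, then

$$
\|f_\theta-f_{\theta'}\|_\infty=\frac l{\sqrt m},\qquad \|f_\theta-f_{\theta'}\|=\sqrt{\frac lm}\ge\frac l{\sqrt{Dm}} .
$$

Replacing an estimator by the nearest $f_\theta$ at most doubles its error. The minimax risks are therefore at least $D/(8\sqrt m)$ in $C(X)$ and $\frac18\sqrt{D/m}$ in $L^2_{\rho_X}$. Finally, $\|\cdot\|_0\ge\|\cdot\|_\infty$. $\square$

Part (ii) applies to Example 2.3. For the fractional power polynomial kernel, the pointwise and uniform rates of Theorem 5.2 are therefore minimax optimal, including the power of the logarithm.

Part (ii) also applies to suitable multiples of the Hölder kernels $\sum_{j\ge1}(-1)^jj^{-1/a}\cos j(x-t)$ on the circle, with $a<1$. These have type $(a,a)$ and satisfy Assumption 1. Letting $a\uparrow1$ shows that the exponent $(2r-1)/(4r)$ cannot be raised under Assumptions 1–3.

Part (iii) shows that the rates of Theorem 5.5 are optimal under Wu's hypotheses. It also shows that the covering condition cannot be dropped from the uniform bound in Theorem 5.2.

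It remains to prove that the loss in Theorem 5.2 for $2r<b$ is real.

**Theorem 5.8.** Let $0<a<2r\le b\le2$. For every large $m$ there are a kernel of type $(a,b)$ with $Q=1$, a noiseless distribution satisfying Assumption 2 with $M=1$, and a point $x_0$ such that

$$
\mathbb E\inf_{\lambda>0}|f_{\mathbf z,\lambda}(x_0)-f_\rho(x_0)|\ge c\,m^{-\frac{2r-a}{2b}} .
$$

The kernel satisfies $\sum_\ell\sigma_\ell^a\phi_\ell^2\le1$. If $b<2$, Assumption 3 holds with $B=2$ and $d=2a/(2-b)$.

**Proof.** Put $\mu=1/(64m)$ and $\theta=\mu^{1/b}$. Let $D$ be the power of two in $(\theta^{-a}/2,\theta^{-a}]$, and note that $D\mu<1$. Let $\chi_1,\dots,\chi_D$ be the characters of the group $V=\{\pm1\}^{\log_2D}$.

Take $X=V\times\{0,1,\dots,D\}$ with a product measure. The first coordinate is uniform. The second, which we call the label, takes each value $j\ge1$ with probability $\mu$. Define

$$
\phi_j(v,i)=\chi_j(v),\qquad\psi_j(v,i)=\mu^{-1/2}\mathbf 1\{i=j\},\qquad K(x,t)=\theta\sum_{j=1}^D\phi_j(x)\psi_j(t).
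$$

Then $|K|\le\theta^{1-b/2}\le1$ and $\sum\theta^a\phi_j^2=\theta^aD\le1$.

Since $\min\{1,u^2\}\le u^t$ for $0<t\le2$, we have $n_0\le\tau^{-a}$ and $n_1\le\tau^{-b}$. The tail $H$ vanishes for $\tau<\theta$. For $\tau\ge\theta$ it satisfies $|H|\le\tau^{1-b/2}\le\tau^{1-(a+b)/2}$. So $K$ has type $(a,b)$ with $Q=1$.

Suppose $b<2$. For the covering condition, one point suffices if $\eta\ge2\theta^{1-b/2}$. Otherwise $D$ points suffice, and $D\le(2/\eta)^{2a/(2-b)}$.

Let $y=f_\rho(x)$ with $f_\rho=\theta^rD^{-1/2}\sum_j\phi_j$, and let $x_0=((1,\dots,1),0)$. Then $\|f_\rho\|=\theta^r$ and $f_\rho(x_0)=\theta^r\sqrt D$.

Let $J$ be the set of nonzero labels that occur in the sample. Then $\mathbb E|J|\le mD\mu=D/64$, and every $f_{\mathbf z,\lambda}$ lies in the span of $\{\phi_j:j\in J\}$. We have $D\le(64m)^{a/b}$ with $a<b$. So by (3.2), with probability tending to one, the empirical Gram matrix of $\phi_1,\dots,\phi_D$ is $\succeq\frac12I$. On that event, for all $\lambda$ at once,

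$$
|f_{\mathbf z,\lambda}(x_0)|\le\sqrt{|J|}\,\|f_{\mathbf z,\lambda}\|\le\sqrt{2|J|}\,\|f_{\mathbf z,\lambda}\|_m\le\sqrt{2|J|}\,\|f_\rho\|_m .
$$

The right side has mean at most $\theta^r\sqrt{D/32}$. It therefore exceeds $f_\rho(x_0)/2$ with probability at most $2/\sqrt{32}<0.36$. For large $m$, with probability at least $\frac12$, the error at $x_0$ is thus at least $\frac12\theta^r\sqrt D\ge c\,\theta^{r-a/2}$ for every $\lambda$. $\square$

## 6. Discussions

The two families of singular functions play different roles. The left family, through $a$, sets the statistical difficulty of the problem. The right family, through $b$, sets the number of sample points needed before the centers can represent a given singular direction. The network reaches the minimax exponent when $2r\ge b$. Below this threshold it can be limited by a shortage of suitable centers, even without noise.

This limitation is a consequence of asymmetry. For a symmetric kernel $n_0=n_1$, and for kernels of type $(a,a)$ the threshold is passed throughout the range $2r>a$. The threshold also shows what the second half of Assumption 1 contributes. A kernel satisfying only the bound on $\sum\sigma_\ell\phi_\ell^2$ has type $(1,2)$, by Lemma 2.2 and its proof. By Theorems 5.2 and 5.8, the pointwise exponent $(2r-1)/(4r)$ persists for all such kernels when $1\le r<\frac52$, and it can fail when $\frac12<r<1$.

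Some points are left open. When $2r\le b$, our pointwise upper and lower bounds have the same exponent but differ by a power of $\log m$. We do not prove that the upper limit $r=2+a/2$ is necessary for (1.1), although extrapolation removes it. The choice of $\lambda$ uses $r$, and a data-driven choice is not studied. Finally, our $L^2_{\rho_X}$ bounds use only the type of the kernel, so they complement the capacity dependent bounds of [6] and do not replace them.
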